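\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{thmtools,thm-restate}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\DeclareMathOperator{\rank}{rank}

\title{A Short Proof of the Optimal Geometry of\\ Supervised Contrastive Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The supervised contrastive (SupCon) loss draws samples with equal labels together and drives the others apart. Vock, Duchesnay and Dufumier proved that, for any temperature and any class sizes, it has a unique optimal cosine matrix. At that optimum each class is a single point, and the angle between two classes is determined by their sizes. We give a half-page proof of this theorem. We replace the loss by a lower bound that involves only inter-class similarities and is strictly convex in them. A single symmetry argument then yields both the class prototypes and the dependence on class sizes. The proof needs no group averaging, class means or derivatives. We also derive the same authors' Euclidean and spherical distance geometry theorems from one identity, without the characterizations of Euclidean distance matrices that they cite.
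\end{abstract}

\section{Introduction}

A contrastive loss tells an encoder which pairs of samples should be close. In SupCon~\cite{khosla}, these are the pairs that share a label. When all classes have the same size and the dimension is large enough, the optimal embedding places them at the vertices of a regular simplex~\cite{graf}. With unequal sizes the simplex is in general no longer optimal~\cite{behnia,jeong}, and one has to describe the optimum without a formula for it.

Vock, Duchesnay and Dufumier~\cite{vock} give such a description in their study of weighted InfoNCE objectives. Their Theorem~3.13 states that the optimum is unique, that every class collapses to a prototype, and that pairs of classes with the same sizes make the same angle. This result has the longest proof in their paper, and we take it as the main theorem. Much of that proof deals with the similarities \emph{within} classes, although all of them turn out to equal $1$. It is natural to ask: \emph{can these variables be removed before the optimization begins?}

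They can, by the inequality $e^t\ge 1+t$. What remains is a strictly convex function of the inter-class similarities. Their optimal values are therefore unique and inherit every symmetry of the labels. In particular, any one sample can stand in for its whole class, which produces the collapsed optimum.

This note contributes the following:
\begin{itemize}
\item A self-contained proof of all three parts of the SupCon theorem. It uses $e^t\ge1+t$, the Cauchy--Schwarz inequality and a relabeling of the samples, and is given in full in Appendix~\ref{app:main}.
\item Two short extensions, adapting ideas known for other losses: dimension $C-1$ suffices for $C$ classes, and collapse holds in every dimension.
\item A common short proof of the two distance geometry theorems of~\cite{vock}, which concern strictly positive weights.
\end{itemize}

\section{Related Work}

Earlier proofs of class collapse follow three main routes, and we borrow from each.

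\textbf{Convexity in the Gram matrix.} Behnia and Thrampoulidis~\cite{behnia} study SupCon through a convex program in the Gram matrix. Under a lower bound on the temperature they prove collapse and uniqueness, and then use symmetry between classes of equal size. Vock et al.~\cite[Lemmas~D.2--D.5]{vock} remove the temperature condition. They average a minimizer over the symmetry group of the labels and classify the invariant matrices. They then determine the direction in which the loss fails to be strictly convex, differentiate in the intra-class values, and raise these values to their maximum while keeping the matrix positive semidefinite. Our relabeling of inter-class pairs is the one in their Lemma~D.3, and they too indicate Cauchy--Schwarz as the source of strict convexity.

\textbf{Lower bounds through class means.} Treating attraction and repulsion separately by Jensen's inequality goes back to Graf et al.~\cite{graf}. Nguyen et al.~\cite{nguyen} bound a contrastive risk below by a strictly convex function of the Gram matrix of the class means. They obtain collapse, uniqueness, symmetry and rank at most $C-1$. Their negatives are sampled independently, so their risk differs from the loss studied here. Jeong, Sohn and Lee~\cite[Proposition~1]{jeong} give the class-mean bound for SupCon itself, at unit temperature, with equality exactly under collapse. These arguments are the closest to ours. Our bound is the same calculation stopped early: applying Jensen's inequality to it gives the bound of~\cite{jeong}.

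\textbf{Class representatives.} Awasthi, Dikkala and Kamath~\cite{awasthi} prove collapse for a population loss by moving a class onto a random one of its members and estimating the expected loss. Our main proof also picks a member of each class, but needs no estimate, because every choice has the same inter-class similarities. We use their random choice only in Corollary~\ref{cor:anydim}.

The individual tools are thus familiar. What we add is the observation that the inter-class similarities never need to be averaged. If they are kept as separate variables, uniqueness alone makes them constant on blocks.

\section{Analysis of the SupCon Loss}

\subsection{Formulation}

\paragraph{Problem setup.} Fix a temperature $\tau>0$ and $n$ samples with labels $y_i\in[1..C]$. Class $c$ has $\ell_c$ members. The positives and negatives of sample $i$ are
\[
P_i=\{j\ne i: y_j=y_i\},\qquad N_i=\{k: y_k\ne y_i\}.
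\]
A \emph{cosine matrix} is a Gram matrix of unit vectors, or equivalently a positive semidefinite matrix with unit diagonal. The $n\times n$ cosine matrices form a compact convex set $\mathcal G$. An entry $g_{ik}$ of $G\in\mathcal G$ is \emph{inter-class} if $y_i\ne y_k$. We call $G$ \emph{collapsed} if all its other entries equal $1$, which means that the vectors in each class coincide.

\begin{definition}[SupCon loss]
For $G\in\mathcal G$, let
\[
\mathcal L(G):=-\frac1n\sum_{i=1}^n\frac1{|P_i|}\sum_{j\in P_i}
\log\frac{e^{g_{ij}/\tau}}{\sum_{k\ne i}e^{g_{ik}/\tau}}.
\]
The loss of an embedding $z_1,\dots,z_n\in\mathbb S^{q-1}$ is the loss of its Gram matrix.
\end{definition}

\begin{assumption}[Nondegenerate labels]
Throughout, $C\ge2$ and $\ell_c\ge2$ for all $c$. Thus every $P_i$ and every $N_i$ is nonempty.
\end{assumption}

\textbf{Remark.} This is the setting of~\cite{vock}. The condition $\ell_c\ge2$ is stated in their Appendix~D and is needed to define the loss. The condition $C\ge2$ is implicit in their proof and cannot be dropped: with one class, the identity and the all-ones matrix are both minimizers.

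\subsection{Inter-class lower bound}

The proof rests on the function
\[
F(G):=\frac1n\sum_{i=1}^n\log\Big(|P_i|+\sum_{k\in N_i}e^{(g_{ik}-1)/\tau}\Big),
\]
which depends only on the inter-class entries of $G$. We need two of its properties (proof in Appendix~\ref{app:main}).

\begin{restatable}[Inter-class lower bound]{lemma}{StatementBound}\label{lem:bound}
\textup{(a)} For $G\in\mathcal G$ we have $\mathcal L(G)\ge F(G)$, with equality iff $G$ is collapsed.
\textup{(b)} All minimizers of $F$ on $\mathcal G$ have the same inter-class entries.
\end{restatable}

The loss $\mathcal L$ is unchanged when a constant is added to all off-diagonal entries, so it is not strictly convex. In $F$, the constant term $|P_i|$ removes this invariance.

\subsection{Existence and uniqueness of the optimum}

We now state Theorem~3.13 of~\cite{vock}, which we also prove in Appendix~\ref{app:main}.

\begin{restatable}[SupCon optimum]{theorem}{StatementMain}\label{th:main}
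Suppose $q\ge C$.
\begin{enumerate}
\item Exactly one matrix $G^*\in\mathcal G$ minimizes $\mathcal L$.
\item There are $\mu_1,\dots,\mu_C\in\mathbb S^{q-1}$, unique up to an orthogonal map, with $g^*_{ij}=\langle\mu_{y_i},\mu_{y_j}\rangle$ for all $i,j$.
\item There is a function $\beta$ with $\langle\mu_c,\mu_{c'}\rangle=\beta(\ell_c,\ell_{c'})$ whenever $c\ne c'$.
\end{enumerate}
\end{restatable}

By part~2, $G^*$ is also the only minimizer among cosine matrices of rank at most $q$. As in~\cite{vock}, part~3 compares pairs of classes within one problem: $\beta$ may depend on $\tau$ and on the list of class sizes.

\textbf{Comparison of proofs.} Table~\ref{tab} lists the steps of the original proof and of ours. It also lists those of the proof one can assemble from the bound of~\cite{jeong} by following the plan of~\cite{nguyen}. Both of the other routes average first and then need a feasibility check. In one, the diagonal blocks must be raised within $\mathcal G$. In the other, the class means lie in the ball and must be replaced by unit vectors. Our prototypes are selected from a given family of unit vectors, so there is nothing to check.

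\begin{table}[h]
\centering
\begin{tabular}{lccc}
\toprule
Step & Vock et al. & Class means & This note\\
\midrule
Strict convexity & yes & yes & yes\\
Permutation symmetry & yes & yes & yes\\
Bound eliminating the positives & -- & yes & yes\\
Averaging over a group or over classes & yes & yes & --\\
Feasibility check after averaging & yes & yes & --\\
Treatment of the flat direction of $\mathcal L$ & yes & -- & --\\
Derivative in the intra-class values & yes & -- & --\\
\bottomrule
\end{tabular}
\caption{Steps in three proofs of Theorem~\ref{th:main}.}
\label{tab}
\end{table}

\subsection{Lower dimensions and balanced classes}

The next two statements are proved in Appendix~\ref{app:dim}. The first gives the SupCon analogue of the rank bound in~\cite{nguyen}, together with the simplex of~\cite{graf}. The second combines Lemma~\ref{lem:bound} with the random representatives of~\cite{awasthi}.

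\begin{restatable}{corollary}{StatementRank}\label{cor:rank}
The rank of $G^*$ is at most $C-1$, so Theorem~\ref{th:main} holds for all $q\ge C-1$. If the classes have equal sizes, every inter-class entry of $G^*$ is $-1/(C-1)$.
\end{restatable}

\begin{restatable}{corollary}{StatementAnyDim}\label{cor:anydim}
For every $q\ge1$, every embedding that minimizes the SupCon loss over $(\mathbb S^{q-1})^n$ is collapsed.
\end{restatable}

\subsection{Positive weights and the Distance Geometry Problem}

The other half of the theory in~\cite{vock} concerns strictly positive weights and is independent of the results above. Let $D=(d_{ij})$ be a symmetric $n\times n$ matrix with zero diagonal. For $i\ne j$ put $w_{ij}=e^{-d_{ij}}$ and $p_{ij}=w_{ij}/\sum_{k\ne i}w_{ik}$. The weighted InfoNCE loss of a symmetric matrix $S$ and its entropic bound are
\[
\mathcal L^W(S):=-\frac1n\sum_{i\ne j}p_{ij}\log\frac{e^{s_{ij}}}{\sum_{k\ne i}e^{s_{ik}}},
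\qquad
H_W:=-\frac1n\sum_{i\ne j}p_{ij}\log p_{ij}.
\]
We call $D$ a \emph{Euclidean distance matrix} (EDM) if it lists the squared distances of some points. Its \emph{embedding dimension} is the dimension of their affine span. It is \emph{spherical of radius} $\rho$ if the points are all at distance $\rho$ from a point of that span. Such a center is unique, and we allow $\rho=0$ when $D=0$.

\begin{restatable}[Euclidean and spherical DGP]{theorem}{StatementDGP}\label{th:dgp}
We have $\mathcal L^W(S)\ge H_W$, with equality iff $s_{ij}+d_{ij}$ is constant over $i\ne j$. Suppose now that $n>\rank(D)+q+1$ and $z_1,\dots,z_n\in\mathbb R^q$.
\begin{enumerate}
\item For $s_{ij}=-\|z_i-z_j\|^2$, equality holds iff $\|z_i-z_j\|^2=d_{ij}$ for all $i,j$. Such points exist iff $D$ is an EDM of embedding dimension at most $q$. They are unique up to isometry.
\item For nonzero $z_i$ and $s_{ij}=\cos(z_i,z_j)/\tau$, equality holds iff $\cos(z_i,z_j)=1-\tau d_{ij}$ for all $i,j$. Such points exist iff $D$ is a spherical EDM of embedding dimension $r\le q$ and radius $\rho\le1/\sqrt{2\tau}$, with $\rho=1/\sqrt{2\tau}$ if $r=q$. Their normalizations are unique up to an orthogonal map.
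\end{enumerate}
\end{restatable}

The proof is in Appendix~\ref{app:dgp}. The first sentence is Theorem~3.3 of~\cite{vock}, and we keep its proof by Gibbs' inequality. Parts~1 and~2 contain their Theorems~3.7 and~3.8. Those assume $n>2q+3$ with $\rank(D)\le q+2$, and $n>2q+4$ with $\rank(D)\le q+1$, respectively, and either hypothesis implies ours. We read both theorems as they are proved there: the rank is that of $D$ with zero diagonal, the $d_{ij}$ are squared distances, and the similarities are those of their Corollaries~3.4 and~3.5. Our argument is a direct form of their rank count. It handles both cases at once and avoids the two characterizations of EDMs that they quote.

\section{Discussion and Open Problems}

Once the positives are replaced by a constant, the three parts of the SupCon theorem have a common source, namely the uniqueness of the optimal inter-class similarities. Permutations inside a class give the prototypes. Exchanges of classes of equal size give the equalities between their angles.

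\textbf{Limitations.} Like the theorem it proves, our argument concerns global minimizers of the full-batch loss with freely chosen embeddings. It does not address local minimizers, for which Behnia and Thrampoulidis~\cite{behnia} conjecture that their temperature condition can be relaxed. For $q<C-1$ it gives collapse, but in general does not determine the prototypes.

\newpage
\appendix

\section{The SupCon optimum}\label{app:main}

\StatementBound*

\begin{proof}
(a) Let $a_i\le1$ be the mean of $g_{ij}$ over $j\in P_i$. Then
\[
\mathcal L(G)=\frac1n\sum_{i=1}^n\log\Big(\sum_{j\in P_i}e^{(g_{ij}-a_i)/\tau}+\sum_{k\in N_i}e^{(g_{ik}-a_i)/\tau}\Big).
\]
The exponents in the sum over $P_i$ add up to $0$, so that sum is at least $|P_i|$ by $e^t\ge1+t$. The sum over $N_i$ is at least $\sum_{k\in N_i}e^{(g_{ik}-1)/\tau}$, and is strictly larger unless $a_i=1$. Hence $\mathcal L(G)\ge F(G)$, and equality forces $a_i=1$ for all $i$, which is collapse. For collapsed $G$ both estimates are equalities.

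(b) For $p>0$ and real vectors $x,x'$, Cauchy--Schwarz gives
\[
\Big(p+\sum_k e^{(x_k+x'_k)/2}\Big)^2\le\Big(p+\sum_k e^{x_k}\Big)\Big(p+\sum_k e^{x'_k}\Big).
\]
Equality requires $(p,(e^{x_k})_k)$ and $(p,(e^{x'_k})_k)$ to be proportional, that is, $x=x'$. Take logarithms and apply this to each term of $F$. If two minimizers differed in an inter-class entry, their midpoint, which lies in $\mathcal G$, would have a strictly smaller value of $F$.
\end{proof}

\StatementMain*

\begin{proof}
By compactness, $F$ has a minimizer $\widehat G\in\mathcal G$. Write it as the Gram matrix of unit vectors $u_1,\dots,u_n$. Let $\pi$ be a permutation of the samples that maps classes onto classes. Replacing each $u_i$ by $u_{\pi(i)}$ only reorders the terms of $F$, so Lemma~\ref{lem:bound}(b) gives
\[
\langle u_i,u_k\rangle=\langle u_{\pi(i)},u_{\pi(k)}\rangle\qquad\text{whenever } y_i\ne y_k.
\]
Such a $\pi$ can send $(i,k)$ to any inter-class pair with the same ordered pair of class sizes: first permute classes of equal size, then permute within the two classes. Therefore
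\begin{equation}\label{eq:beta}
\langle u_i,u_k\rangle=\beta(\ell_{y_i},\ell_{y_k})\qquad\text{whenever } y_i\ne y_k,
\end{equation}
for some function $\beta$.

Let $\mu_c$ be any one of the vectors $u_i$ in class $c$, and put $G^*=(\langle\mu_{y_i},\mu_{y_j}\rangle)_{i,j}\in\mathcal G$. This matrix is collapsed, and by~\eqref{eq:beta} it has the same inter-class entries as $\widehat G$. So $G^*$ also minimizes $F$, and for every $G\in\mathcal G$,
\[
\mathcal L(G)\ \ge\ F(G)\ \ge\ F(G^*)\ =\ \mathcal L(G^*).
\]
By Lemma~\ref{lem:bound}, equality in the first step forces $G$ to agree with $G^*$ within classes, and equality in the second forces agreement between classes. This proves part~1.

The $\mu_c$ span at most $C\le q$ dimensions, so we may place them in $\mathbb R^q$. Their Gram matrix is fixed by $G^*$, and it determines them up to an orthogonal map. This proves part~2. Part~3 is~\eqref{eq:beta}.
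\end{proof}

\section{Lower dimensions and balanced classes}\label{app:dim}

A collapsed embedding whose prototypes have cosine matrix $B=(b_{cc'})$ has loss
\begin{equation}\label{eq:proto}
\frac1n\sum_{c=1}^C\ell_c\log\Big(\ell_c-1+\sum_{c'\ne c}\ell_{c'}\,e^{(b_{cc'}-1)/\tau}\Big).
\end{equation}
This is strictly increasing in each off-diagonal entry of $B$.

\StatementRank*

\begin{proof}
Let $B^*$ be the Gram matrix of the optimal prototypes. If it were positive definite, we could lower its off-diagonal entries slightly and still have a cosine matrix, which would decrease~\eqref{eq:proto}. So the prototypes span at most $C-1$ dimensions. The hypothesis on $q$ in Theorem~\ref{th:main} served only to place them in $\mathbb R^q$.

With equal class sizes, the off-diagonal entries of $B^*$ share one value $b$. A $C\times C$ matrix of this form has eigenvalues $1-b$ and $1+(C-1)b$. The least feasible $b$, and hence the optimal one, is $-1/(C-1)$.
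\end{proof}

\StatementAnyDim*

\begin{proof}
Let $z_1,\dots,z_n$ be a minimizer, with Gram matrix $G$. Choose an index $r_c$ uniformly from each class $c$, independently, and move the whole class to $z_{r_c}$. The new embedding lies in $\mathbb S^{q-1}$, and its loss is~\eqref{eq:proto} with $b_{cc'}=g_{r_cr_{c'}}$. Given $r_c=i$, the inner sum in the $c$th term has expectation $\sum_{k\in N_i}e^{(g_{ik}-1)/\tau}$. Since $\log$ is concave and $r_c=i$ has probability $1/\ell_c$, the expected new loss is at most $F(G)$. Minimality gives $\mathcal L(G)\le F(G)$, so $G$ is collapsed by Lemma~\ref{lem:bound}(a).
\end{proof}

\section{The Euclidean and spherical DGP}\label{app:dgp}

\StatementDGP*

\begin{proof}
Gibbs' inequality states that $-\sum_j p_j\log p'_j\ge-\sum_j p_j\log p_j$ for positive probability vectors $p,p'$, with equality iff $p=p'$. Applied to each row, it gives $\mathcal L^W(S)\ge H_W$, with equality iff for each $i$ the quantity $s_{ij}+d_{ij}$ takes a single value $\kappa_i$ over $j\ne i$. Since $S$ and $D$ are symmetric, $\kappa_i=\kappa_j$ for all $i,j$.

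\emph{Part 1.} Equality now means that $\|z_i-z_j\|^2=d_{ij}+t$ for all $i\ne j$ and some constant $t$. As $n>\rank(D)+1+q$, there is a nonzero $v\in\mathbb R^n$ with
\[
Dv=0,\qquad \sum_i v_i=0,\qquad \sum_i v_iz_i=0.
\]
Expanding the squares and using the last two conditions gives the first equality in
\[
0=\sum_{i,j}v_iv_j\|z_i-z_j\|^2=v^\top Dv+t\sum_{i\ne j}v_iv_j=-t\|v\|^2.
\]
So $t=0$. The existence criterion is now the definition of an EDM, and points are determined up to isometry by their distances.

\emph{Part 2.} Put $R=1/\sqrt{2\tau}$ and $u_i=Rz_i/\|z_i\|$. Then $s_{ij}=1/\tau-\|u_i-u_j\|^2$, and the additive constant does not affect the loss. By part~1, equality holds iff $\|u_i-u_j\|^2=d_{ij}$, that is, $\cos(z_i,z_j)=1-\tau d_{ij}$. This fixes the Gram matrix of the normalized vectors and gives uniqueness.

It remains to decide when $D$ is realized by vectors $u_i\in\mathbb R^q$ of norm $R$. Given such vectors, let $o$ be the orthogonal projection of the origin onto their affine span. Then $\|u_i-o\|^2=R^2-\|o\|^2$ for all $i$. So $D$ is spherical with $r\le q$ and $\rho\le R$. If $r=q$, then $o=0$ and $\rho=R$. Conversely, under these conditions, realize $D$ by vectors of norm $\rho$ in $\mathbb R^r$. If $r=q$, they already have norm $R$. If $r<q$, append to each the coordinate $\sqrt{R^2-\rho^2}$, followed by zeros.
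\end{proof}

\end{document}
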